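\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4}

\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Type II Phase Resetting Curve is Optimal for Weak Noise\\
when Curvature is Sufficiently Penalized: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Uncoupled oscillators that share a noisy input converge at a rate set by
their phase resetting curve (PRC). Using a formal expansion of a
fourth-order Euler-Lagrange system, Abouzeid and Ermentrout found that the
best PRC for weak white noise is a slightly deformed sinusoid, and thus of
Type II. We obtain their curve, including its noise-dependent correction,
from an integration by parts and a completed square. When the normalization
of the PRC gives enough weight to the second derivative, as it does in all
four of their cases that involve this derivative, the argument proves global
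optimality in the weak-noise limit, with error bounds. In the two other
cases for which they state an optimum, their curve is a critical point to
the order computed, but we show by example that it is not a minimizer.
\end{abstract}

\maketitle

\section*{Introduction}

Neurons need not be connected in order to fire together. A shared
fluctuating input can align their spikes, an effect known as stochastic
synchrony. It is a general property of limit-cycle oscillators under weak
noise \cite{teramae,goldobin}, and it has been observed \textit{in vitro}
\cite{galan06}.

The speed of this alignment depends on the phase resetting curve (PRC)
$\Delta(\theta)$, which measures the advance caused by a small kick at phase
$\theta$. A Type I curve, such as $1-\cos2\pi\theta$, is nonnegative. A Type
II curve, such as $-\sin2\pi\theta$, has a substantial lobe of each sign.
Comparisons of these two prototypes favored the second
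\cite{galan07,marella}.

Abouzeid and Ermentrout \cite{AE} asked which curve is best of all. They
sought the most negative Lyapunov exponent $\lambda$ under the normalization
\begin{equation}
Q(\Delta):=\int_0^1\left[a\Delta^2+b(\Delta')^2+c(\Delta'')^2\right]d\theta=1,
\label{eq:Q}
\end{equation}
examining the weights $a,b,c\in\{0,1\}$. For small noise amplitude $\sigma$,
their answer is the Type II curve
\begin{equation}
\Delta_\sigma(\theta)=-\frac{\sqrt2\,\sin2\pi\theta}{\sqrt{a+4\pi^2b+16\pi^4c}}
\left[1-\frac{\pi\sigma^2\sin4\pi\theta}{2(a-144\pi^4c)}\right],
\label{eq:opt}
\end{equation}
through order $\sigma^2$ when $a=1$, and to leading order when $a=0$ and
$c=1$. Their derivation treats the phase density as a second unknown,
introduces a function-valued multiplier, and expands the resulting nonlinear
system with the help of the Fredholm alternative. The case $a=0$ requires a
further comparison within a one-parameter family.

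Hata \textit{et al.} \cite{hata} later gave a shorter Euler-Lagrange
calculation for a closely related problem. It takes the phase density to be
uniform and so yields only the sinusoid. They also noted that high harmonics
lower the exponent without bound if smoothness is not constrained. Sato
\textit{et al.} \cite{sato} worked with the exact density and proved that
$\lambda<0$ for smooth nonconstant PRCs with simple zeros, but did not
optimize over PRCs.

The proof given here rests on two observations. The differential operator in
the stationary equation is skew-symmetric, which bounds the error in the
weak-noise expansion in one line. In Fourier variables, that expansion is
minimized by completing a square. We show in this way that
Eq.~(\ref{eq:opt}) gives the global optimum as $\sigma\to0$, through order
$\sigma^2$ if $a>0$ and to leading order if $a=0$, for all nonnegative
weights such that
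\begin{equation}
0<a<64\pi^4c,\qquad\text{or}\qquad a=0\ \text{ and }\ 3b<148\pi^2c.
\label{eq:range}
\end{equation}
This includes every case of Ref.~\cite{AE} with $c=1$. For $a=1$ and $c=0$
the assertion of minimality is false. There we give a counterexample, and we
prove the stationarity that the calculation in Ref.~\cite{AE} establishes.

Sections \ref{sec:model} and \ref{sec:lyap} recall the model and its
Lyapunov exponent. In Section \ref{sec:density} we use skew symmetry to
expand the exponent. Parseval's identity then selects the sinusoid in
Section \ref{sec:opt}, and in Section \ref{sec:pert} we complete the square
and state the resulting theorem. Section \ref{sec:weights} takes up the
other choices of weights. The appendix constructs the phase density and
proves ergodicity, so no result of Ref.~\cite{AE} is assumed.

\section{\label{sec:model}It\^o Phase Model}

All functions of the phase are real and have period 1. We write
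$\ip fg=\int_0^1fg\,d\theta$ and $\|f\|^2=\ip ff$, and set
\[
\|f\|_H^2=\|f\|^2+\|f'\|^2+\|f''\|^2,\qquad \eps=\sigma^2/2>0,\qquad k=2\pi .
\]
The norm $\|f\|_H$ controls $\max|f|$ and $\max|f'|$.

Let $\Delta\in C^2$. As in Refs.~\cite{teramae,AE}, the phase obeys the
Stratonovich equation $d\theta=dt+\sigma\Delta(\theta)\circ dW$, whose It\^o
form is
\begin{equation}
d\theta=(1+\eps\Delta\Delta')\,dt+\sigma\Delta\,dW.
\label{eq:ito}
\end{equation}
Its generator is $V\mapsto(1+\eps T)V'$, where
\[
Tu:=\Delta(\Delta u)' .
\]
For $u,v\in C^1$ we have $u\,Tv+v\,Tu=(\Delta^2uv)'$, and therefore
\begin{equation}
\ip{u}{Tv}=-\ip{Tu}{v},\qquad \ip{u}{Tu}=0.
\label{eq:skew}
\end{equation}
This holds whether or not $\Delta$ has zeros.

\section{\label{sec:lyap}Lyapunov Exponent}

An infinitesimal phase difference $\phi$ between two oscillators with the
same input follows the linearization of Eq.~(\ref{eq:ito}). By It\^o's
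formula,
\[
d\log|\phi|=\eps\Delta\Delta''\,dt+\sigma\Delta'\,dW .
\]
A stochastic integral with bounded integrand is almost surely $o(t)$. Hence
$\lambda=\lim_{t\to\infty}t^{-1}\log|\phi|$ is the time average of
$\eps\Delta\Delta''$.

We show in the appendix that, if $3\eps\max|\Delta\Delta'|<1$, the
integrated Fokker-Planck equation
\begin{equation}
p-\eps Tp=1
\label{eq:p}
\end{equation}
has a positive $C^1$ solution, and that time averages almost surely equal
averages against the density $p/\ip1p$. The quantity to be minimized is thus
\begin{equation}
\Lambda(\Delta):=\frac{\lambda(\Delta)}{\eps}
=\frac{\ip{\Delta\Delta''}{p}}{\ip1p}.
\label{eq:Lambda}
\end{equation}

\section{\label{sec:density}Stationary Phase Density}

In this section $\Delta$ ranges over any set on which $\|\Delta\|_H$ is
bounded. The constants in all error terms, and the required smallness of
$\eps$, depend only on that bound.

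Put $D=T1=\Delta\Delta'$, so that
$TD=2\Delta^2(\Delta')^2+\Delta^3\Delta''$. The second derivative enters
$\Delta\Delta''$, $D$ and $TD$ at most linearly. As elements of $L^2$, these
three functions are therefore bounded, and Lipschitz in $\Delta$ with
respect to $\|\cdot\|_H$.

Define $q\in C^1$ by $p=1+\eps D+\eps^2q$. Then Eq.~(\ref{eq:p}) reads
$q-\eps Tq=TD$. Pair this equation first with $q$ and then with any
$f\in C^1$. By Eq.~(\ref{eq:skew}),
\begin{equation}
\|q\|\le\|TD\|,\qquad \ip fq=\ip{f}{TD}+O(\eps\|Tf\|).
\label{eq:q}
\end{equation}
No other estimate of the density will be needed.

The choice $f=1$, together with $\ip1D=0$, gives
$\ip1p=1-\eps^2\|D\|^2+O(\eps^3)$. So Eq.~(\ref{eq:Lambda}) becomes
\begin{equation}
\Lambda(\Delta)=-\|\Delta'\|^2+\eps G(\Delta)
+\eps^2\Big[\ip{\Delta\Delta''}{q}-\|\Delta'\|^2\|D\|^2\Big]+O(\eps^3),
\label{eq:expand}
\end{equation}
where $G(\Delta)=\ip{\Delta\Delta''}{D}=-\int_0^1\Delta(\Delta')^3d\theta$.
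Both $G$ and the bracket are $O(1)$.

We now separate the mean and the first harmonic of $\Delta$ from the rest:
\[
\Delta=S+h,\qquad S=m+A\sin x,\qquad x=k\theta+\alpha .
\]
Here $h$ contains only harmonics $|n|\ge2$. We allow $A$ either sign, so we
may take $|\alpha|\le\pi/2$.

Since $G$ is a quartic form bounded in $\|\cdot\|_H$, and $G(S)=0$, we have
$G(\Delta)=\ip gh+O(\|h\|_H^2)$ with
\begin{equation}
g=-(S')^3+3\big(S(S')^2\big)'=k^3A^2\,(2A\cos3x-3m\sin2x).
\label{eq:g}
\end{equation}

In the bracket of Eq.~(\ref{eq:expand}), replace $\Delta\Delta''$ by $SS''$,
apply Eq.~(\ref{eq:q}) with $f=SS''$, and then replace every remaining
$\Delta$ by $S$. This changes the bracket by $O(\eps+\|h\|_H)$ and leaves
\begin{align}
E&=\int_0^1S^2S''(S^2S')'\,d\theta-\|S'\|^2\|SS'\|^2
=k^2\int_0^1\left(3S^4-2mS^3-\tfrac12A^2S^2\right)(S')^2\,d\theta\nonumber\\
&=\frac{k^4A^2}{8}\left(A^4+10A^2m^2+4m^4\right).
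\label{eq:E}
\end{align}
For the second equality we used $S''=-k^2(S-m)$ and integrated by parts. For
the third, the means of $\cos^2x\,\sin^jx$ for $j=0,\dots,4$ are
$\frac12,0,\frac18,0,\frac1{16}$.

Finally $\eps^2\|h\|_H\le\eps\|h\|_H^2+\eps^3$, and so
\begin{equation}
\Lambda(\Delta)=-\|\Delta'\|^2+\eps\ip gh+\eps^2E
+O\!\left(\eps\|h\|_H^2+\eps^3\right).
\label{eq:local}
\end{equation}

\section{\label{sec:opt}Constrained Optimization}

Call $\Delta\in C^2$ \emph{admissible} if $Q(\Delta)=1$ and $\Delta(0)=0$.
The second condition, also adopted in Ref.~\cite{AE}, says that input has no
effect at the moment of the spike.

In this section and the next we assume (\ref{eq:range}). The letters
$\kappa$ and $C$ denote positive constants that depend only on $a,b,c$ and
may change from line to line. Since $\Delta$ and $\Delta'$ both have zeros,
an admissible curve satisfies
\[
\max|\Delta|\le\max|\Delta'|\le\|\Delta''\|\le c^{-1/2}.
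\]
The estimates of Section \ref{sec:density} are therefore uniform over all
admissible curves.

Let
\[
w=a+bk^2+ck^4,\qquad \nu=k^2/w,\qquad A_0=\sqrt{2/w}.
\]
As in the classical Fourier proof of Wirtinger's inequality, we apply
Parseval's identity to a difference of quadratic forms:
\begin{equation}
B(f):=\nu Q(f)-\|f'\|^2=\sum_{n\in\mathbb Z}d_n|\hat f_n|^2,
\qquad d_n=\nu\,(n^2-1)(ck^4n^2-a).
\label{eq:B}
\end{equation}
Here $d_0=\nu a$ and $d_{\pm1}=0$. Because $a<4ck^4$, we also have
$d_n\ge\kappa n^4$ for $|n|\ge2$. Thus $B(f)\ge\kappa\|f\|_H^2$ whenever $f$
contains only these higher harmonics. For admissible $\Delta$, the
constraint gives
\begin{equation}
-\|\Delta'\|^2=-\nu+\nu am^2+B(h),\qquad
A^2=A_0^2\left(1-am^2-Q(h)\right).
\label{eq:parseval}
\end{equation}

For $a>0$ the leading-order result is now visible. We have
$\Lambda=-\nu+\nu am^2+B(h)+O(\eps)$, and the two middle terms are
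nonnegative and vanish together only for $\Delta=\pm A_0\sin2\pi\theta$.

\section{\label{sec:pert}Perturbation of the Optimum}

The correction to the sinusoid and the case $a=0$ come from a single
calculation. Divide each harmonic of $g$ by $-2d_n$ to obtain
\[
h_1=k^3A^2\left(\frac{3m}{2d_2}\sin2x-\frac{A}{d_3}\cos3x\right),
\]
and let $r=h-\eps h_1$. Completing the square gives
\[
B(h)+\eps\ip gh=B(r)-\eps^2B(h_1),\qquad
B(h_1)=\frac{9k^6A^4m^2}{8d_2}+\frac{k^6A^6}{2d_3}.
\]
Insert this and Eq.~(\ref{eq:parseval}) into Eq.~(\ref{eq:local}). The
coefficient of $\eps^2$ is then $E-B(h_1)$, a polynomial in $A^2$ and $m^2$.
Replacing $A^2$ by $A_0^2$ changes it by $O(am^2+\|h\|_H^2)$, and
$\|h\|_H^2=O(B(r)+\eps^2)$. Hence
\begin{equation}
\Lambda(\Delta)=\Lambda_*+\big(1+O(\eps)\big)\big[\nu am^2+B(r)\big]
+\frac{\eps^2k^4A_0^2}{8}\,m^2\left(\gamma A_0^2+4m^2\right)+O(\eps^3),
\label{eq:square}
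\end{equation}
where the numbers
\[
\Lambda_*=-\nu+\eps^2k^4A_0^6\left(\frac18-\frac{k^2}{2d_3}\right),
\qquad \gamma=10-\frac{9k^2}{d_2}
\]
do not depend on $\Delta$.

Let us evaluate Eq.~(\ref{eq:square}) on the proposed optimum. Set
\[
\beta=-\frac{k^3A_0^2}{d_3}=\frac{\pi}{2(a-144\pi^4c)},
\]
so that $h_1=\beta A\cos3x$ when $m=0$ and $A=\pm A_0$. The identity
$\cos3y-\cos y=-2\sin y\sin2y$ turns Eq.~(\ref{eq:opt}) into
\begin{equation}
\Delta_\sigma=-A_0\big[\sin k\theta+\eps\beta(\cos3k\theta-\cos k\theta)\big].
\label{eq:opt2}
\end{equation}
By orthogonality $Q(\Delta_\sigma)=1+O(\eps^2)$. The admissible curve
\[
\Delta_*:=\Delta_\sigma/\sqrt{Q(\Delta_\sigma)}
\]
therefore has $m=0$, $A=-A_0+O(\eps^2)$, $\alpha=O(\eps)$ and
$\|r\|_H=O(\eps^2)$. Consequently $\Lambda(\Delta_*)=\Lambda_*+O(\eps^3)$.

Now take any admissible $\Delta$. If $a>0$, the third term of
Eq.~(\ref{eq:square}) is $O(\eps^2m^2)$ and is absorbed by the second. If
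$a=0$, then $\gamma=\frac14\left(37-3b/(ck^2)\right)$, which is positive by
(\ref{eq:range}). In both cases, for small $\eps$,
\begin{equation}
\Lambda(\Delta)-\Lambda(\Delta_*)\ \ge\
\kappa\left[(a+\eps^2)m^2+\|r\|_H^2\right]-C\eps^3 .
\label{eq:gap}
\end{equation}
In particular, no admissible curve improves on $\Lambda(\Delta_*)$ by more
than $C\eps^3$.

Suppose next that $\Lambda(\Delta)\le\Lambda(\Delta_*)$. Then
Eq.~(\ref{eq:gap}) gives $\|r\|_H=O(\eps^{3/2})$ and
$(a+\eps^2)m^2=O(\eps^3)$. It follows that $\|h\|_H=O(\eps)$ and, by
Eq.~(\ref{eq:parseval}), that $|A|=A_0+O(\eps^2)$. The phase $\alpha$ is
fixed by $\Delta(0)=0$, which says
\[
A\sin\alpha=-m-h(0).
\]
If $a=0$, then $m$ and $\alpha$ are $O(\eps^{1/2})$, so
$\Delta=A\sin k\theta+O(\eps^{1/2})$. If $a>0$, then $m=O(\eps^{3/2})$ and
$\alpha=O(\eps)$. This gives $h=\eps\beta A\cos3k\theta+O(\eps^{3/2})$, hence
$\alpha=-\eps\beta+O(\eps^{3/2})$, and finally
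\[
\Delta=A\big[\sin k\theta+\eps\beta(\cos3k\theta-\cos k\theta)\big]+O(\eps^{3/2}).
\]
The errors in these functions are measured in $\|\cdot\|_H$. Up to sign, we
have recovered Eq.~(\ref{eq:opt2}).

Suppose instead that $\Delta\ge0$. Then $|A|=2|\ip{\Delta}{\sin x}|\le2m$,
so $1=Q(\Delta)\le C(m^2+\|r\|_H^2+\eps^2)$. For small $\eps$ this forces
$m^2+\|r\|_H^2\ge\kappa$, and the right side of Eq.~(\ref{eq:gap}) is at
least $\kappa(a+\eps^2)$.

Since $\lambda=\eps\Lambda$ and $\eps=\sigma^2/2$, we have proved the
following.

\medskip
\noindent\textbf{Theorem.} {\itshape Let $a,b,c\ge0$ satisfy
(\ref{eq:range}). There are $\sigma_0,\kappa,C>0$, depending only on
$a,b,c$, such that for $0<\sigma<\sigma_0$ and every admissible PRC
$\Delta$:
\begin{enumerate}
\item[(i)] $\lambda(\Delta)\ge\lambda(\Delta_*)-C\sigma^8$, where
$\lambda(\Delta_*)=-2\pi^2\sigma^2/(a+4\pi^2b+16\pi^4c)+O(\sigma^6)$.
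\item[(ii)] If $\lambda(\Delta)\le\lambda(\Delta_*)$, and in particular if
$\Delta$ is a minimizer, then $\Delta$ is close to the Type II curve
(\ref{eq:opt}). For one choice of sign,
\[
\|\Delta\mp\Delta_\sigma\|_H\le
\begin{cases}C\sigma^3,&a>0,\\ C\sigma,&a=0.\end{cases}
\]
\item[(iii)] If $\Delta$ is of Type I, that is $\Delta\ge0$, then
$\lambda(\Delta)\ge\lambda(\Delta_*)+\kappa\sigma^2(a+\sigma^4)$.
\end{enumerate}}

\noindent The sign in (ii) is unavoidable, because
$\lambda(-\Delta)=\lambda(\Delta)$. The theorem neither assumes nor asserts
that the infimum is attained in $C^2$. Part (ii) locates every curve that
does at least as well as $\Delta_*$.

\section{\label{sec:weights}Constraint Weights}

Of the seven nonzero triples $(a,b,c)\in\{0,1\}^3$, the four with $c=1$ fall
under the theorem. For the two of these with $a=0$, Ref.~\cite{AE} compares
the curves having $h=0$ and $m=KA_0$. On that family, Eqs.~(\ref{eq:E}) and
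(\ref{eq:local}) give
\[
\Lambda=-\nu+\frac{\eps^2k^4A_0^6}{8}\left(1+10K^2+4K^4\right)+O(\eps^3),
\]
in agreement with the expression found there. Admitting all curves lowers
the coefficient 10 to $\gamma$, because a curve with nonzero mean can gain
by adding a second harmonic.

Neither numerical constant in (\ref{eq:range}) can be increased. If
$a>64\pi^4c$, then $d_2<0$, and the admissible multiples of $\sin4\pi\theta$
beat those of $\sin2\pi\theta$ at leading order. If $a=0$ and
$3b>148\pi^2c>0$, then $\gamma<0$, while Eq.~(\ref{eq:square}) still holds.
Fix a small $m>0$, normalize $m+A_0\sin x+\eps h_1$, and translate one of
its zeros to the origin. By Eq.~(\ref{eq:square}), this curve improves on
$\lambda(\Delta_*)$ by an amount of order $\sigma^6$, so (i) fails.

For the triple $(0,1,0)$ no optimum is claimed in Ref.~\cite{AE}. There
remain the cases with $a>0$ and $c=0$, where Eq.~(\ref{eq:opt}) is
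\emph{not} the minimizer. It loses even to a Type I curve with a single
hump. Let $\Delta$ be the positive multiple of $\sin^8\pi\theta$ with $Q=1$.
From
$\int_0^1\sin^{14}\pi\theta\,d\theta=\frac{16}{15}\int_0^1\sin^{16}\pi\theta\,d\theta$
we get $\|\Delta'\|^2=\frac{16}{15}k^2\|\Delta\|^2$. By
Eq.~(\ref{eq:expand}),
\[
\lim_{\sigma\to0}\Lambda(\Delta)=-\frac{k^2}{\frac{15}{16}a+bk^2}
<-\frac{k^2}{a+bk^2}=\lim_{\sigma\to0}\Lambda(\Delta_*).
\]

Two statements do hold in these cases. First, $\Delta_\sigma$ is stationary
to the order computed in Ref.~\cite{AE}. Through order $\eps$, the
Lagrangian $\Lambda+\nu Q$ equals $B+\eps G$. By Eqs.~(\ref{eq:g}),
(\ref{eq:B}) and (\ref{eq:opt2}), the gradient of $B+\eps G$ at
$\Delta_\sigma$ is
\[
-2\eps A_0\left(d_3\beta+k^3A_0^2\right)\cos3k\theta+O(\eps^2)=O(\eps^2).
\]
Thus Eq.~(\ref{eq:opt}) satisfies the Euler-Lagrange equation and the
constraint through order $\sigma^2$, for all nonnegative weights with
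$a\ne144\pi^4c$.

Second, whenever $a>0$, each admissible Type I curve $\Delta$ is beaten by a
Type II curve. Its mean $m$ is positive, and a translate of
$(\Delta-m)/\sqrt{1-am^2}$ is admissible, has equal positive and negative
areas, and has a strictly larger value of $\|\Delta'\|$. By
Eq.~(\ref{eq:expand}), it has the smaller exponent for all $\sigma$ below a
threshold that may depend on $\Delta$.

\section*{Discussion}

The proof accounts for each feature of Eq.~(\ref{eq:opt}) under the
conditions (\ref{eq:range}). A nonnegative PRC must have a mean, which
contributes nothing to synchronization at leading order. For $a>0$ the mean
uses up part of the constraint, and for $a=0$ it carries a cost at order
$\sigma^6$. The curvature penalty selects the first harmonic. The term $G$
then drives the third harmonic, and the denominator $a-144\pi^4c$ is
proportional to the stiffness $d_3$ of that mode. The rest of the correction
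is the translation that keeps $\Delta(0)=0$.

We have taken the phase model (\ref{eq:ito}) as given. Reduction from a full
oscillator can produce an additional drift, which depends on how the
correlation time of the noise compares with the relaxation time of the
amplitude \cite{yoshimura,tne}. Our results do not cover that drift, nor
colored or strong noise.

\appendix*
\section{Existence and ergodicity}

Equation (\ref{eq:p}) is singular at the zeros of $\Delta$, and
Refs.~\cite{AE,sato} study it between consecutive zeros. One can avoid the
singularities with a standard device, the formula for a resolvent as the
Laplace transform of a group \cite{engel}.

Let $\psi_t$ be the flow of $\dot\theta=\Delta(\theta)^2$, and let
$M=\max|D|$, where again $D=\Delta\Delta'$. For $f\in C^1$ define
\[
U_tf=\exp\left(\int_0^tD\circ\psi_s\,ds\right)f\circ\psi_t .
\]
Then $U_{s+t}=U_sU_t$. Differentiating at $s=0$ and using
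$Tu=\Delta^2u'+Du$ gives $\partial_tU_tf=TU_tf$. Since
$0<\partial_\theta\psi_t\le e^{2M|t|}$, the $C^1$ norm of $U_tf$ grows at
most like $(1+|t|)e^{3M|t|}$. If $3\eps M<1$, the integrals
\[
R_\pm f=\int_0^\infty e^{-s}\,U_{\pm\eps s}f\,ds
\]
therefore converge in $C^1$, and integration by parts in $s$ shows that
$(1\mp\eps T)R_\pm f=f$. In particular, $p=R_+1$ is a positive $C^1$
solution of Eq.~(\ref{eq:p}).

For time averages we use the usual Poisson equation argument. Let $f\in C^1$
satisfy $\ip fp=0$, and put $u=R_-f$. By Eq.~(\ref{eq:skew}),
\[
\ip u1=\ip{u}{(1-\eps T)p}=\ip{(1+\eps T)u}{p}=\ip fp=0 .
\]
So $u=V'$ for a periodic $V\in C^2$, and It\^o's formula gives
\[
\int_0^tf(\theta_s)\,ds=V(\theta_t)-V(\theta_0)
-\sigma\int_0^t(\Delta u)(\theta_s)\,dW_s=o(t)
\]
almost surely, from any initial phase. Subtracting constants and
approximating uniformly, we conclude that the time average of each
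continuous $f$ is almost surely $\ip fp/\ip1p$. The choice
$f=\Delta\Delta''$ proves Eq.~(\ref{eq:Lambda}).

\end{document}
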